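# Robust Distributed Routing in Acyclic Dynamical Flow Networks: The Exact Worst-Case Price of Locality Between Weak and Strong Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-resilience of a dynamical flow network is the least total reduction of the link flow functions that pushes the asymptotic throughput below a fraction $\alpha$ of the inflow. Restricting routers to local information is known to cost nothing as $\alpha\downarrow0$, and possibly a great deal at $\alpha=1$. The worst-case cost is determined here for every $\alpha\in(0,1]$, for acyclic networks with one origin, one destination, time-invariant perturbations, and a constant inflow $\lambda_0$ below the min-cut capacity $C$. No policy has $\alpha$-resilience above $C-\alpha\lambda_0$. Over networks with $|\mathcal E|-|\mathcal V|+2\le k$, the largest amount by which the best distributed routing falls short of this bound is exactly $\pi_k(\alpha)(C-\lambda_0)$, where $\pi_k(\alpha)$ is the largest value below $\alpha$ of a zero-one matrix game with $k$ columns. In particular, locality costs nothing for $\alpha\le1/k$. This threshold is shown to be sharp for every topology obtained by subdividing each link of another. Suitably tuned locally responsive policies approach the worst-case optimum arbitrarily closely. However, for every $\alpha\in(0,1)$ there is a network on which another distributed policy strictly outperforms all of them.

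## I. Introduction

A damaged transportation or data network is often expected to keep delivering a prescribed share of its traffic. Como, Savla, Acemoglu, Dahleh and Frazzoli [1] formalized this requirement for *dynamical flow networks*. In their model, the outflow of a link is a function of its particle density, and each node splits its inflow among its outgoing links according to a *routing policy*. The policy is *distributed* if each node observes only its own outgoing links. The *$\alpha$-resilience* measures how much an adversary must lower the flow functions before less than a fraction $\alpha$ of the inflow reaches the destination.

Both ends of the range of $\alpha$ are well understood. The limit $\alpha\downarrow0$, called *weak resilience*, equals the min-cut capacity $C$ for all strictly positive *locally responsive* policies, and no policy does better [1]. At $\alpha=1$, the *strong resilience* of such policies is governed by the residual capacities of single nodes, which may be far smaller than that of the network [2]. In this paper we ask where, between these ends, locality begins to cost something, and how much it can cost.

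The answer depends on the dimension $k=|\mathcal E|-|\mathcal V|+2$ of the space of origin-destination flows. With inflow $0<\lambda_0<C$, every policy obeys the *cut bound* $C-\alpha\lambda_0$. We show that a distributed policy attains this bound whenever $\alpha\le1/k$, whatever the capacities. Above $1/k$, the worst-case shortfall is a staircase whose steps are the values of zero-one matrix games. Our policies are tuned to the nominal network and inflow, and their existence follows from a fixed point argument. They have no knowledge of the perturbation.

The closest earlier estimate is [1, Lemma 7]. It applies when $\alpha$ is exponentially small in the number of nodes, and it has an error term that depends on the policy. Como, Lovisari and Savla [3] computed the resilience as a function of the throughput loss on a five-link example. They also showed that the cut bound is attained, for time-averaged throughput, if links may withhold flow so that congestion propagates upstream. That mechanism is absent from the model of [1]. Surveys are given in [4], [5]. We know of no earlier sharp general result for $0<\alpha<1$ in this model.

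Static flows chosen before an attack are studied in, e.g., [6], [7], [8]. There, the surviving flow either keeps to preassigned paths or is re-optimized after the attack. With preassigned paths, the fraction $1/k$ is easy to explain: a maximum flow decomposes into at most $k$ paths, and a set of links of total capacity below $C$ misses one of them. The nodes of a dynamical flow network, however, mix everything they receive, so the flow meant for a surviving path is diluted at every crossing. Our main technical result shows that this mixing does no harm in the worst case.

This paper makes four contributions: (i) a lower bound on the $\alpha$-resilience achievable with local information, valid for every $\alpha\in(0,1]$; (ii) matching networks for all values of the parameters; (iii) a proof that the threshold $1/k$ is sharp for each subdivided topology; and (iv) networks showing that locally responsive policies need not be maximally robust at any given $\alpha\in(0,1)$.

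Section II recalls the model and the cut bound. Section III states and discusses the results, which are proved in Sections IV–VII. Section VIII concludes.

We write $[a]_+:=\max\{a,0\}$. For a vector $z$ indexed by links and a set of links $S$, we write $z(S):=\sum_{e\in S}z_e$, and $\mathbf 1_S$ is the indicator vector of $S$. Vector inequalities are entrywise. The outgoing and incoming links of a node $v$ form the sets $\mathcal E_v^+$ and $\mathcal E_v^-$, and $\mathcal E^+_{\mathcal U}$ is the set of links leaving a node set $\mathcal U$. A *path* always runs from the origin to the destination and is identified with its set of links.

## II. Dynamical flow networks and their $\alpha$-resilience

### A. Networks and routing policies

The model is that of [1].

**Definition 1 (Flow network).** A *flow network* $\mathcal N$ consists of a topology and a family of flow functions. The *topology* is an acyclic directed multigraph $(\mathcal V,\mathcal E)$ with $\mathcal V=\{0,\dots,n\}$, $n\ge1$, in which every link points from a smaller to a larger node. Only the origin $0$ has no incoming links, and only the destination $n$ has no outgoing links. Each *flow function* $\mu_e:\mathbb R_+\to\mathbb R_+$ is strictly increasing, has a bounded continuous derivative, vanishes at $0$, and has finite *capacity* $f_e^{\max}:=\sup\mu_e$.

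A *cut* is a node set $\mathcal U$ containing $0$ but not $n$. The *min-cut capacity* is $C:=\min_{\mathcal U}f^{\max}(\mathcal E_{\mathcal U}^+)$. Let
$$\mathcal L:=\{z\in\mathbb R^{\mathcal E}:\ z(\mathcal E_v^+)=z(\mathcal E_v^-)\ \text{ for } 0<v<n\},\qquad |z|:=z(\mathcal E_0^+).$$
Thus $|z|$ denotes the value of $z$, and is linear in $z$. The $n-1$ conservation equations are independent, so $\dim\mathcal L=|\mathcal E|-|\mathcal V|+2$. We call this number the *dimension* of the topology, and of the network.

A *flow* is a nonnegative element of $\mathcal L$. By acyclicity, every flow is a nonnegative combination of indicator vectors of paths. By the max-flow min-cut theorem, there is a flow $g\le f^{\max}$ with $|g|=C$ [9].

**Definition 2 (Routing policies).** A *routing policy* $\mathcal G$ assigns to each node $v<n$ a continuously differentiable map $G^v$ from density vectors $\rho\in\mathbb R_+^{\mathcal E}$ to probability vectors on $\mathcal E_v^+$. It is *constant* if no $G^v$ depends on $\rho$, and *distributed* if each $G^v$ depends only on the densities on $\mathcal E^+_v$. A distributed policy is *locally responsive* if, at every node $v<n$:

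- **(a)** $\partial G_e^v/\partial\rho_j\ge0$ for distinct $e,j\in\mathcal E_v^+$;
- **(b)** for every nonempty $J\subsetneq\mathcal E_v^+$, if the densities on $\mathcal E_v^+\setminus J$ tend to infinity and those on $J$ converge, then $G^v$ tends to a probability vector supported on $J$, which is a continuously differentiable function of the limit densities on $J$.

### B. Perturbations and resilience

An *admissible perturbation* replaces each $\mu_e$ by a flow function $\tilde\mu_e\le\mu_e$. Its *magnitude* is $\delta:=\sum_e\delta_e$, where $\delta_e:=\sup(\mu_e-\tilde\mu_e)$. The perturbed capacity of $e$ is at least $f_e^{\max}-\delta_e$. To *throttle* a link by a factor $\kappa\in(0,1)$ means to take $\tilde\mu_e=\kappa\mu_e$, which costs $\delta_e=(1-\kappa)f_e^{\max}$.

Throughout, the inflow is a constant $\lambda_0\in(0,C)$. The perturbed network evolves according to
$$\dot\rho_e=\lambda_v(t)G_e^v(\rho)-f_e(t),\qquad f_e(t):=\tilde\mu_e(\rho_e(t)),\qquad e\in\mathcal E_v^+,\tag{1}$$
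where $\lambda_v(t):=\sum_{e\in\mathcal E_v^-}f_e(t)$ for $v>0$. Its *throughput* is $\Lambda:=\liminf_{t\to\infty}\lambda_n(t)$. The initial density is fixed before the perturbation is chosen. All our results hold for every such initial density, and the policies we construct do not depend on it.

**Definition 3 ($\alpha$-resilience).** For $\alpha\in(0,1]$, the *$\alpha$-resilience* $\gamma_\alpha(\mathcal G)$ is the infimum magnitude of the admissible perturbations for which $\Lambda<\alpha\lambda_0$. Its supremum over distributed policies is denoted by $\Gamma_\alpha$, and its supremum over locally responsive policies by $\Gamma^{\rm lr}_\alpha$.

The stretching coefficient of [1] plays no role when $\alpha>0$.

Solutions of (1) need not converge under a general policy, so our upper bounds use time averages. A *mean flow* is a limit point $\bar f$ of $T^{-1}\int_0^Tf(t)\,dt$ as $T\to\infty$. One exists because $f$ is bounded. The following facts are essentially contained in [1, Proposition 1] and [3].

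**Proposition 1 (Cut bound).** *For every routing policy and admissible perturbation, every mean flow satisfies*
$$\bar f(\mathcal E_0^+)\le\lambda_0,\qquad \bar f(\mathcal E_v^+)\le\bar f(\mathcal E_v^-)\quad(0<v<n),\tag{2}$$
$$\Lambda\le\bar f(\mathcal E_{\mathcal U}^+)\quad\text{for every cut }\mathcal U.\tag{3}$$
*Consequently, $\gamma_\alpha(\mathcal G)\le C-\alpha\lambda_0$ for every routing policy.*

*Proof.* To get (2), sum (1) over $\mathcal E_v^+$, integrate, and use $\rho\ge0$. Summing (2) over the nodes outside $\mathcal U\cup\{n\}$ gives $\bar f(\mathcal E_n^-)\le\bar f(\mathcal E_{\mathcal U}^+)$. Since $\Lambda\le\bar f(\mathcal E_n^-)$, this proves (3). Finally, throttling the links leaving a minimum cut by any $\kappa<\alpha\lambda_0/C$ costs $(1-\kappa)C$ and gives $\Lambda<\alpha\lambda_0$. ∎

We shall repeatedly use the following observation. If two perturbations produce the same flows $f_e(t)$ on some set of links, then each mean flow of the first agrees on that set with some mean flow of the second. This follows by passing to a subsequence.

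## III. Main results and discussion

For a matrix $M$, the value of the associated zero-sum game is
$$\operatorname{val}(M):=\max_\omega\min_r\,(M\omega)_r=\min_q\max_i\,(q^TM)_i,$$
where $\omega$ and $q$ range over probability vectors on the columns and on the rows, respectively.

**Definition 4.** Let $\mathcal W_k$ be the finite set of values of zero-one matrices with $k$ columns and any number of rows. For $\alpha\in(0,1]$, put
$$\pi_k(\alpha):=\max\{w\in\mathcal W_k:\ w<\alpha\}.$$

Appending a zero column shows that $\mathcal W_k\subseteq\mathcal W_{k+1}$, and circulant matrices show that $j/k\in\mathcal W_k$ for $0\le j\le k$. If $\operatorname{val}(M)>0$, every row contains a one, and the uniform $\omega$ gives $\operatorname{val}(M)\ge1/k$. If $\operatorname{val}(M)<1$, every column has a zero in some row, and averaging $k$ such rows gives $\operatorname{val}(M)\le1-1/k$. Hence
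$$\pi_k(\alpha)=0\iff\alpha\le\tfrac1k,\qquad \pi_k(1)=1-\tfrac1k,\qquad \alpha-\tfrac1k\le\pi_k(\alpha)<\alpha.\tag{4}$$

Our first result is a guarantee that holds on every flow network.

**Theorem 1 (Resilience achievable with local information).** *Let $\mathcal N$ be a flow network of dimension at most $k$, let $\lambda_0\in(0,C)$ and $\alpha\in(0,1]$, and put*
$$B:=C-\alpha\lambda_0-\pi_k(\alpha)\,(C-\lambda_0).\tag{5}$$

*(i) There is a constant policy with $\gamma_\alpha\ge B$.*

*(ii) For every $\varepsilon>0$, there is a locally responsive policy with $\gamma_\alpha\ge B-\varepsilon$.*

*These policies have throughput $\lambda_0$ on the unperturbed network, and can be chosen to depend on $\alpha$ only through $\pi_k(\alpha)$. In particular,*
$$\Gamma_\alpha=\Gamma_\alpha^{\rm lr}=C-\alpha\lambda_0\qquad\text{for all }\alpha\le1/k.$$

*Proof.* See Section IV. ∎

Thus a single set of splitting ratios delivers at least $\min\{\lambda_0/k,\ C-\delta\}$ under every perturbation of magnitude $\delta$. The next result shows that (5) cannot be improved for any values of the parameters.

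**Theorem 2 (Tightness).** *Let $k\ge1$, $0<\lambda_0<C$ and $\alpha\in(0,1]$. There is a flow network of dimension at most $k$ and min-cut capacity $C$, consisting of parallel two-link paths, on which:*

*(i) every distributed policy has $\gamma_\alpha\le B$;*

*(ii) if $\alpha<1$, some routing policy that is allowed to observe all links has $\gamma_\alpha=C-\alpha\lambda_0$.*

*Proof.* See Section V. ∎

Part (ii) shows that, for $\alpha<1$, the shortfall on these networks is due entirely to the information constraint. Since $B=(1-\alpha)\lambda_0+(1-\pi_k(\alpha))(C-\lambda_0)$, the two theorems also give the price of locality as a ratio:
$$\sup\frac{C-\alpha\lambda_0}{\Gamma_\alpha}=\frac1{1-\pi_k(\alpha)}.$$
The supremum is over networks of dimension at most $k$ and inflows $\lambda_0\in(0,C)$, and is approached as $\lambda_0/C\to0$. By (4), it equals $1$ up to $\alpha=1/k$ and equals $k$ at $\alpha=1$. If the dimension is unrestricted, the infimum of $\Gamma_\alpha$ for given $C$ and $\lambda_0$ is $(1-\alpha)C$.

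**Remark 1.** The weaker bound $\Gamma_\alpha\ge(1-\alpha)C$ is elementary. It follows by splitting in proportion to a maximum flow, in the spirit of the max-flow strategies of [8]. The content of Theorem 1 is the exact improvement in each finite dimension.

**Remark 2.** At $\alpha=1$, Theorem 1 gives a strong resilience of at least $(C-\lambda_0)/k$, even if some node has a smaller total outgoing capacity. The policy then sends no flow to that node. The bound by node residual capacities in [2] should accordingly be read over the nodes that carry flow.

**Example 1.** Connect $d$ stages in series, each consisting of two parallel two-link branches. The dimension is $d+1$. In stage $i$, the links of the light branch have capacity $2^{i-1}$ and those of the heavy branch have capacity $C-2^{i-1}$, where $C\ge2^d$.

The two obvious policies do poorly. Under even splitting, closing the second link of every light branch costs $2^d-1$ and leaves at most a fraction $2^{-d}$ of the inflow. Under splitting in proportion to capacity, closing the second link of the first heavy branch costs $C-1$ and leaves at most a fraction $1/C$.

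Now send the fraction $1/(d+2-i)$ to the $i$-th light branch. The $d+1$ events "the first light branch used is the $i$-th" and "no light branch is used" are then equally likely. A set of links of total capacity below $C$ meets at most one heavy branch. If it meets the $i$-th, it meets light branches only in earlier stages. It is therefore avoided with probability at least $1/(d+1)$.

Theorem 2 concerns the worst topology of a given dimension. The threshold $1/k$ is in fact the same for all topologies of that dimension, once routers cannot see to the ends of their roads. The *subdivision* of a topology replaces each link by two links in series, which preserves the dimension.

**Theorem 3 (Sharp threshold for every subdivided topology).** *Let $\mathcal T'$ be the subdivision of a topology of dimension $k$, and let $\alpha\in(0,1]$. The identity $\Gamma_\alpha=C-\alpha\lambda_0$ holds for all flow networks on $\mathcal T'$ and all $\lambda_0\in(0,C)$ if and only if $\alpha\le1/k$.*

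*Proof.* See Section VI. ∎

Some restriction on visibility is needed here. On parallel links from the origin to the destination, every policy is distributed.

By Theorems 1 and 2, locally responsive policies are optimal, in the sense of suprema, for $\alpha\le1/k$ on every network, and for every $\alpha$ in the worst case. In view of [1], [2], one might expect them to be optimal among distributed policies in general. This is false.

**Theorem 4 (Local responsiveness can be suboptimal).** *For every $\alpha\in(0,1)$, there are a flow network and an inflow for which $\Gamma_\alpha^{\rm lr}<\Gamma_\alpha$. If $\alpha=1-1/m$ with $m\ge2$ an integer, then for every $\varepsilon>0$ they can be chosen so that $\Gamma_\alpha\ge(5/4-\varepsilon)\Gamma_\alpha^{\rm lr}$.*

*Proof.* See Section VII. ∎

## IV. Proof of Theorem 1

We first associate a random path with each flow. We then find a flow for which every set of links either is avoided by this path with probability at least $\alpha$, or has large spare capacity. Finally, we turn this alternative into a bound on the throughput of (1). Write $\pi:=\pi_k(\alpha)$.

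Let $x$ be a flow of value $\lambda_0$, and put $x_v:=x(\mathcal E_v^+)$ for $v<n$. The *splitting ratios* of $x$ are $p_e:=x_e/x_v$ for $e\in\mathcal E_v^+$, with $p_e:=1/|\mathcal E_v^+|$ if $x_v=0$. A walk from the origin with these transition probabilities follows the path $P$ with probability $q_x(P):=\prod_{e\in P}p_e$. It avoids a set $S\subseteq\mathcal E$ with probability
$$\sigma_x(S):=\sum_{P:\,P\cap S=\emptyset}q_x(P).$$

**Lemma 1.** *If $q_x(P)>0$, then $x_e>0$ for all $e\in P$. Moreover, $\sigma_x(S)$ is continuous in $x$ on the set of flows of value $\lambda_0$.*

*Proof.* By induction on $v$, the walk visits $v<n$ with probability $x_v/\lambda_0$ and uses $e\in\mathcal E_v^+$ with probability $x_e/\lambda_0$. Hence $q_x(P)\le\min_{e\in P}x_e/\lambda_0$. This proves the first claim, and also the continuity of $q_x(P)$ wherever the minimum vanishes. Elsewhere, $q_x(P)$ is locally a product of quotients with positive denominators. ∎

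The next lemma is the core of the paper. Its fixed point step is the classical existence argument for variational inequalities [10].

**Lemma 2 (Avoidance or spare capacity).** *Let $g$ be a flow with $|g|>\lambda_0$. There is a flow $x\le g$ of value $\lambda_0$ such that every $S\subseteq\mathcal E$ satisfies*
$$\sigma_x(S)\ge\alpha\qquad\text{or}\qquad(g-x)(S)\ge(1-\pi)(|g|-\lambda_0).\tag{6}$$

*Proof.* The set $\mathcal K:=\{x\in\mathcal L:\ 0\le x\le g,\ |x|=\lambda_0\}$ is compact and convex, and contains $\lambda_0g/|g|$. For $S\subseteq\mathcal E$, define a linear functional on $\mathcal L$ and a weight on $\mathcal K$ by
$$\ell_S(z):=(1-\pi)|z|-z(S),\qquad u_S(x):=[\alpha-\sigma_x(S)]_+\,[\ell_S(g-x)]_+.$$
Then (6) holds if and only if $u_S(x)=0$. By Lemma 1, the linear functional
$$\Phi_x:=\sum_{S\subseteq\mathcal E}u_S(x)\,\ell_S$$
depends continuously on $x\in\mathcal K$.

Let $\phi(x)\in\mathcal L$ represent $\Phi_x$ in the Euclidean inner product, and let $\Pi$ be the nearest-point projection onto $\mathcal K$. By Brouwer's theorem, the map $x\mapsto\Pi(x+\phi(x))$ has a fixed point $x\in\mathcal K$. The characterization of the projection gives
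$$\Phi_x(z)\le\Phi_x(x)\qquad\text{for all }z\in\mathcal K.\tag{7}$$
We claim that all the weights vanish at this $x$. Suppose that some weight is positive.

Since $u_S(x)>0$ implies $\ell_S(g-x)>0$, we have $\Phi_x(g-x)>0$. Decomposing the flow $g-x$ into paths, we find a path $Q$ with $\Phi_x(\mathbf 1_Q)>0$ and $x_e<g_e$ for all $e\in Q$. Let $P$ be any path with $q_x(P)>0$. By Lemma 1, $x+\varepsilon(\mathbf 1_Q-\mathbf 1_P)\in\mathcal K$ for small $\varepsilon>0$. Therefore (7) gives
$$\Phi_x(\mathbf 1_P)\ge\Phi_x(\mathbf 1_Q)>0.\tag{8}$$

The nonzero functional $\Phi_x$ lies in the cone generated by those $\ell_S$ with $u_S(x)>0$. This cone lies in the dual of $\mathcal L$, which has dimension at most $k$. By Carathéodory's theorem for cones,
$$\Phi_x=c\sum_{i=1}^k\omega_i\,\ell_{S_i}$$
for some $c>0$, some probability vector $\omega$, and some sets $S_1,\dots,S_k$, not necessarily distinct, with $u_{S_i}(x)>0$.

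Form the zero-one matrix $M$ whose rows are the paths with $q_x(P)>0$, and in which $M_{Pi}=1$ if and only if $P\cap S_i=\emptyset$. Then
$$\ell_{S_i}(\mathbf 1_P)=1-\pi-|P\cap S_i|\le M_{Pi}-\pi.$$
By (8), it follows that $(M\omega)_P>\pi$ for every row $P$. Hence $\operatorname{val}(M)>\pi$. On the other hand, $(q_x^TM)_i=\sigma_x(S_i)<\alpha$ for every column $i$, so $\operatorname{val}(M)<\alpha$. We have found an element of $\mathcal W_k$ in the interval $(\pi,\alpha)$, contradicting the definition of $\pi$. ∎

We now pass to the dynamics.

**Lemma 3 (Throughput estimate).** *Let $x$ and $g$ be flows with $x\le g\le f^{\max}$ and $|x|=\lambda_0$, and let $p$ be the splitting ratios of $x$. Suppose that, for all $v<n$ and $e\in\mathcal E_v^+$, the policy satisfies*
$$G_e^v(\rho)\ge p_e\qquad\text{whenever }\ \mu_e(\rho_e)\le g_e.\tag{9}$$
*Then, for every admissible perturbation, there is a set $S\subseteq\mathcal E$ such that*
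$$\Lambda\ge\max\big\{\lambda_0\,\sigma_x(S),\ \ \lambda_0+(g-x)(S)-\delta\big\}.\tag{10}$$

*Proof.* Define $y_0:=\lambda_0$ and, in increasing order of the nodes,
$$y_v:=\sum_{e\in\mathcal E_v^-}y_e\quad(v>0),\qquad y_e:=\min\{p_ey_v,\ [g_e-\delta_e]_+\}\quad(e\in\mathcal E_v^+).$$

We first show by induction that $\liminf_t\lambda_v(t)\ge y_v$ for all $v$. It suffices to deduce from this inequality at $v$ that $\liminf_tf_e(t)\ge y_e$ for $e\in\mathcal E_v^+$. Assume $y_e>0$, and fix $a\in(0,y_e)$. Since $a<g_e-\delta_e$, the number $a$ is below the perturbed capacity of $e$, and $b:=\tilde\mu_e^{-1}(a)$ is well defined.

Whenever $\rho_e\le b$, we have $f_e\le a$ and $\mu_e(\rho_e)\le a+\delta_e<g_e$, so (9) applies. For all large $t$, we also have $p_e\lambda_v(t)\ge(a+y_e)/2$. From some time on, therefore, $\dot\rho_e\ge(y_e-a)/2>0$ whenever $\rho_e\le b$. The density thus leaves $[0,b]$ in finite time and does not return. Hence $\liminf_tf_e(t)\ge a$, and letting $a\uparrow y_e$ completes the induction. In particular, $\Lambda\ge y_n$.

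Let $S$ be the set of links $e\in\mathcal E_v^+$, $v<n$, with $y_e<p_ey_v$. Outside $S$ we have $y_e=p_ey_v$. By induction, $y_v/\lambda_0$ is at least the probability that the walk reaches $v$ without using $S$. So $y_n\ge\lambda_0\sigma_x(S)$.

Another induction gives $y_v\le x_v$ for $v<n$, and hence $p_ey_v\le x_e$. On $S$ we have $y_e\ge g_e-\delta_e$. Therefore
$$\lambda_0-y_n=\sum_{v<n}\ \sum_{e\in\mathcal E_v^+}(p_ey_v-y_e)\le\sum_{e\in S}(x_e-g_e+\delta_e)\le\delta-(g-x)(S).$$
This proves (10). ∎

We can now prove the theorem. Take a flow $g\le f^{\max}$ with $|g|>\lambda_0$, a flow $x$ from Lemma 2, and any policy satisfying (9). By (6) and (10), we have $\Lambda\ge\alpha\lambda_0$ whenever $\delta\le(1-\alpha)\lambda_0+(1-\pi)(|g|-\lambda_0)$. That is,
$$\gamma_\alpha\ge B-(1-\pi)(C-|g|).\tag{11}$$

For (i), let $g$ be a maximum flow and take $G_e^v\equiv p_e$.

For (ii), scale a maximum flow down to a flow $g$ with $\max\{\lambda_0,C-\varepsilon\}<|g|<C$. Then $g_e<f_e^{\max}$ for every $e$. Put
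$$\psi_e:=\exp\big(-[\rho_e-\mu_e^{-1}(g_e)]_+^2\big),\qquad H_e:=\frac{\exp(-\rho_e)}{\sum_{j\in\mathcal E_v^+}\exp(-\rho_j)},$$
$$G_e^v:=p_e\psi_e+\Big(1-\sum_{j\in\mathcal E_v^+}p_j\psi_j\Big)H_e.$$
This defines a continuously differentiable distributed policy satisfying (9). For distinct $e,j\in\mathcal E_v^+$,
$$\frac{\partial G_e^v}{\partial\rho_j}=-p_j\psi_j'H_e+\Big(1-\sum_{i\in\mathcal E_v^+}p_i\psi_i\Big)H_eH_j\ge0,$$
which is Property (a). In the limit of Property (b), $\psi_e$ and $H_e$ vanish outside $J$, and $G^v$ tends on $J$ to the same expression with all sums restricted to $J$. So the policy is locally responsive, and (11) gives (ii).

Finally, (10) with $\delta=0$, together with (2) and (3), gives $\Lambda=\lambda_0$. To make the policies depend only on $\pi$, apply Lemma 2 with $\alpha$ replaced by the least element of $\mathcal W_k$ exceeding $\pi$. This leaves $\pi$ unchanged and can only strengthen (6). The last assertion of the theorem follows from (4) and Proposition 1. ∎

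## V. Proof of Theorem 2

Let $M$ be a zero-one matrix with $k$ columns and value $\pi:=\pi_k(\alpha)$, and let $\omega$ and $q$ be optimal column and row strategies. For each $i$ with $\omega_i>0$, join the origin to the destination by a two-link path. Give its first link capacity $2C$ and its second link capacity $\omega_iC$. This network has dimension at most $k$ and min-cut capacity $C$.

*Part (i).* Fix a distributed policy and a mean flow of the unperturbed network. Let $a_i$ be the entry of this mean flow on the first link of path $i$, with $a_i:=0$ if $\omega_i=0$. By (2), $\sum_ia_i\le\lambda_0$, so $q^TMa\le\pi\lambda_0$. Hence some row of $M$ has a support $I$ satisfying
$$\sum_{i\in I}a_i\le\pi\lambda_0,\qquad\sum_{i\in I}\omega_i\ge\pi.$$
The second inequality holds for every row, by the optimality of $\omega$.

Throttle the second links of the paths outside $I$ by a factor
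$$\kappa<\kappa^*:=\frac{(\alpha-\pi)\lambda_0}{(1-\pi)C},$$
and note that $0<\kappa^*<1$. Since the policy is distributed, the flows on the first links do not change. Apply (3) to the cut consisting of the origin and the midpoints of the throttled paths. This gives
$$\Lambda\le\pi\lambda_0+\kappa(1-\pi)C<\alpha\lambda_0.$$
The magnitude is at most $(1-\kappa)(1-\pi)C$, which tends to $B$ as $\kappa\uparrow\kappa^*$.

*Part (ii).* We use Kamke's comparison principle [11, Appendix B], which states the following. Let $F$ be locally Lipschitz, with $F_i$ nondecreasing in all coordinates other than the $i$-th. If $\dot w=F(w)$, $\dot z\ge F(z)$ and $z(\tau)\ge w(\tau)$, then $z(t)\ge w(t)$ for all $t\ge\tau$.

Let $z_i$ be the density on the second link of path $i$. Choose $b>0$ so that $\mu_e(b)\ge\lambda_0+C$ on every first link. Put
$$\varepsilon:=\frac{(1-\alpha)\lambda_0}{2k},\qquad\tau:=\frac b\varepsilon,\qquad\eta:=\frac{\varepsilon}{4C\lambda_0\tau},\qquad G_i^0(z):=\frac{\exp(-\eta z_i)}{\sum_j\exp(-\eta z_j)}.$$
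Consider a perturbation with $\delta\le C-\alpha\lambda_0$. Then $\tilde\mu_e(b)\ge\lambda_0$ on every first link. Since $|\dot z_j|\le2C$ for all $j$, the inflow $h_i(t):=\lambda_0G_i^0(z(t))$ of path $i$ satisfies $|\dot h_i|\le4\eta C\lambda_0=\varepsilon/\tau$.

We claim that, for $t\ge\tau$, the outflow of the $i$-th first link at time $t$ is at least $h_i(t)-2\varepsilon$. During $[t-\tau,t]$, its inflow is at least $h_i(t)-\varepsilon$. So its density grows at rate at least $\varepsilon$ whenever its outflow is at most $h_i(t)-2\varepsilon$. If the outflow were below this level at time $t$, it would have been below it throughout the interval. The density at time $t$ would then be at least $\varepsilon\tau=b$, and the outflow at least $\lambda_0$. This contradiction proves the claim.

Writing $\tilde\mu_i$ for the perturbed flow function of the $i$-th second link, we obtain
$$\dot z_i\ge F_i(z):=[\lambda_0G_i^0(z)-2\varepsilon]_+-\tilde\mu_i(z_i),\qquad t\ge\tau.$$
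Let $w$ solve $\dot w=F(w)$ with $w(\tau)=0$. This solution stays nonnegative. The comparison principle gives $z\ge w$, and comparing $w$ with its time shifts shows that $w$ is nondecreasing.

If every $w_i$ tends to infinity, then $\Lambda\ge C-\delta\ge\alpha\lambda_0$. Otherwise, some coordinate is bounded. Then all are bounded, because $w_i\to\infty$ would force $G_i^0(w)\to0$ and eventually $F_i(w)<0$. So $w$ converges to a zero $w^*$ of $F$, and
$$\Lambda\ge\sum_i\tilde\mu_i(w_i^*)\ge\lambda_0-2k\varepsilon=\alpha\lambda_0.$$
Thus $\gamma_\alpha\ge C-\alpha\lambda_0$, and Proposition 1 gives equality. ∎

## VI. Proof of Theorem 3

Sufficiency follows from Theorem 1. For necessity, let $\alpha>1/k$, and let $\mathcal T$ be the topology before subdivision, with nodes $0,\dots,n$.

As in the usual spanning tree construction of a basis of flows, select one incoming link of each node $0<v<n$, and call it a *tree link*. The other $k$ links are *chords*. They include all links entering $n$. Number them $e_1,\dots,e_k$ in nondecreasing order of their tails.

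**Lemma 4.** *There is a strictly positive flow $g$ on $\mathcal T$ with $g_{e_i}=2^{i-1}$ for all $i$.*

*Proof.* The conservation equations at $v=n-1,\dots,1$ determine $g$ successively on the tree links. Fix $0<v<n$, and let $D$ consist of $v$ and the nodes reachable from it along tree links. The only tree link entering or leaving $D$ is the one entering $v$. Its value is therefore the total value of the chords leaving $D$, minus that of the chords entering $D$.

The largest node of $D$ has an outgoing link, which must be a chord $e_i$ leaving $D$. Every chord entering $D$ has a smaller tail, and so a smaller index. The difference is thus at least $2^{i-1}-(2^{i-1}-1)=1$. ∎

Write $e'$ and $e''$ for the first and second halves of a link $e$ of $\mathcal T$, and give both capacity $g_e$. Since $g$ saturates every link, $C=|g|\ge1$. Fix $\lambda_0\in(0,1)$ and a distributed policy. We show that
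$$\gamma_\alpha\le C-1<C-\alpha\lambda_0.$$

First consider the *reference perturbation*, which throttles $e_1'',\dots,e_k''$ by $\kappa$. Let $\bar f$ be one of its mean flows. Summing (2) over the nodes $0,\dots,n-1$ and the midpoints of the tree links gives
$$\sum_i\bar f_{e_i'}\le\lambda_0+\sum_i\bar f_{e_i''}\le\lambda_0+2^k\kappa.$$
Choose $i$ with $\bar f_{e_i'}\le(\lambda_0+2^k\kappa)/k$. Let $v$ be the tail of $e_i$, and put $\mathcal U:=\{0,\dots,v\}$. No link of $\mathcal T$ enters $\mathcal U$, so $g(\mathcal E_{\mathcal U}^+)=C$.

The *attack* throttles by $\kappa$ the second halves of two groups of links: the chords with head in $\mathcal U$, and the links of $\mathcal E_{\mathcal U}^+$ other than $e_i$. The chords in the first group have indices below $i$. The magnitude of the attack is therefore at most
$$(2^{i-1}-1)+(C-2^{i-1})=C-1.$$

Consider the first halves of the links with tail in $\mathcal U$, together with the second halves of the links with head in $\mathcal U$. Under a distributed policy, their densities form an autonomous subsystem of (1). The attack and the reference perturbation agree on this subsystem, so they produce the same flow on $e_i'$.

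Now apply (3) to the cut consisting of $\mathcal U$ and the midpoints of all links other than $e_i$ with tail in $\mathcal U$. Every link leaving this cut is either $e_i'$ or the throttled second half of a link of $\mathcal E^+_{\mathcal U}$. Under the attack, therefore,
$$\Lambda\le\frac{\lambda_0+2^k\kappa}{k}+\kappa C.$$
For small $\kappa$, this is less than $\alpha\lambda_0$. ∎

## VII. Proof of Theorem 4

A router that sees one of its links attacked learns that the adversary has less to spend elsewhere. Its best response may then be to abandon a second link, which Property (a) forbids. We build a network in which this happens.

Put $L:=1-\alpha$, and let $j\ge1$ be the integer with $jL<1\le(j+1)L$. Choose integers $m>r\ge1$ such that $s:=mL-r$ satisfies
$$0\le\frac{s}{m-r}<\frac{1-jL-s}{r+1}.\tag{12}$$
For rational $L$, take $r/m=L$. For irrational $L$, take $r=\lfloor mL\rfloor$ and let $m\to\infty$ along a sequence on which $s\to0$. Then $(r+1)/(m-r)$ stays bounded, so (12) eventually holds.

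The network has an origin, a destination, a *hub*, and $m+j+1$ *gates*. Each gate has one incoming link, of capacity $2r+3$, and one outgoing link, its *exit*, which leads to the destination.

- The origin feeds $m$ *direct gates*, with exits of capacity $2$.
- The origin feeds one *small gate*, with an exit of capacity $1$.
- The origin feeds the hub through a link $e^*$ of capacity $1$. The hub feeds the remaining $j$ gates, with exits of capacity $2$.

Fix $0<\lambda_0<1/(r+3)$.

**Lemma 5.** *Some distributed policy has $\gamma_\alpha\ge2r+3-(r+3)\lambda_0$.*

*Proof.* Let the hub split evenly. Let $p$ be the splitting at the origin that gives all gates equal shares, and let $p'$ be uniform on the direct gates. Set
$$G^0:=\psi(\rho_{e^*})\,p+(1-\psi(\rho_{e^*}))\,p'.$$
Here $\psi$ is a smooth function with values in $[0,1]$, equal to $1$ where $\mu_{e^*}\le1-\lambda_0$ and to $0$ at large densities.

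Consider a perturbation with $\delta<2r+3-(r+3)\lambda_0$. The density $\rho_{e^*}$ is a bounded solution of a scalar autonomous equation, so it converges to an equilibrium. Hence $G^0$ converges, and $e^*$ asymptotically transmits all of its inflow. Proceeding downstream, every other link has a convergent inflow, with limit at most $\lambda_0$. Its outflow tends to the smaller of this limit and its perturbed capacity.

Call a link *lossy* if its limit outflow is less than its limit inflow. This requires $\delta_e>f_e^{\max}-\lambda_0$. Only exits can therefore be lossy. At most $r+1$ of them are, since $r+2$ lossy exits would cost more than $2r+3-(r+2)\lambda_0$. The share that $p$ sends to lossy exits is thus at most $(r+1)/(m+j+1)\le L$.

If the limit of $\psi(\rho_{e^*})$ is less than $1$, then $\delta_{e^*}>1-2\lambda_0$. In that case at most $r$ direct gates have lossy exits, because
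$$1-2\lambda_0+(r+1)(2-\lambda_0)>\delta.$$
So $p'$ sends a share of at most $r/m\le L$ to lossy exits. In either case, $\Lambda\ge(1-L)\lambda_0=\alpha\lambda_0$. ∎

**Lemma 6.** *Every distributed policy with Property (a) has $\gamma_\alpha\le2r+2$.*

*Proof.* Fix a mean flow of the unperturbed network, and let $\xi\lambda_0$ be its entry on the link into the small gate. By (12), at least one of the following two cases holds. In both, we use the fact that throttling exits does not affect any other link.

*Case 1: $\xi<(1-jL-s)/(r+1)$.* Among the $m+j$ other gates, choose the $r+1$ with the largest mean inflows, and throttle their exits by $\kappa$. By (2) and (3),
$$\Lambda\le\lambda_0\Big(1-(1-\xi)\frac{r+1}{m+j}\Big)+(2r+2)\kappa.$$
Since $(1-\xi)(r+1)>r+s+jL=(m+j)L$, this is less than $\alpha\lambda_0$ for small $\kappa$.

*Case 2: $\xi>s/(m-r)$.* First throttle $e^*$ by $\kappa$. This can only increase the right-hand side of the autonomous subsystem of (1) on $\mathcal E_0^+$. By Property (a) and the comparison principle, every density on $\mathcal E_0^+$ is at all times at least its unperturbed value. So the perturbed network has a mean flow in which the small gate receives at least $\xi\lambda_0$, and the direct gates together receive at most $(1-\xi)\lambda_0$.

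Now also throttle the exits of the small gate and of the $r$ direct gates with the largest mean inflows. By (3),
$$\Lambda\le\lambda_0(1-\xi)(1-r/m)+(2r+2)\kappa.$$
Since $(1-\xi)(m-r)<m-r-s=m\alpha$, this is less than $\alpha\lambda_0$ for small $\kappa$.

In both cases, the throttled links have total capacity $2r+2$. ∎

Lemmas 5 and 6 give
$$\Gamma_\alpha^{\rm lr}\le2r+2<2r+3-(r+3)\lambda_0\le\Gamma_\alpha.$$
If $\alpha=1-1/m$, we may take $r=1$. Then $\Gamma_\alpha\ge(5/4-\lambda_0)\Gamma_\alpha^{\rm lr}$, and choosing $\lambda_0\le\varepsilon$ completes the proof. ∎

## VIII. Conclusion

For acyclic dynamical flow networks with one origin, one destination and a constant inflow below capacity, we determined the worst-case cost of local information at every level between weak and strong resilience. The cost is zero up to the reciprocal of the dimension of the flow space, and this threshold is exact for every subdivided topology. Beyond it, the worst-case cost follows the values of zero-one matrix games. Tuned locally responsive policies approach the worst-case optimum, although they can be strictly suboptimal on individual networks.

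Two questions remain open. The flow in Lemma 2 comes from Brouwer's theorem, and we do not know whether it can be computed in polynomial time. Also, for $\alpha<1$ the ratio $\Gamma_\alpha/\Gamma_\alpha^{\rm lr}$ is at most $1/(1-\alpha)$ by Theorem 1, and can exceed $1$ by Theorem 4, but we have not determined its supremum.
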